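# Linear Autoregressions for Variance Matrices: A Determinant Bound under Inverse Wishart Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse Wishart autoregression of Fox and West has conditional mean $S+F(\Sigma-S)F'$ plus a trace term, through which high volatility in one direction raises the forecast in every direction. We ask how far this term can be reduced by *any* stationary process with the same $\mathrm{IW}_q(n+2,nS)$ margin, where $q\ge2$ and $n>0$. With $G=S^{-1/2}FS^{1/2}$, the term can be made $o(\|\Sigma\|)$ if and only if $|\det G|\ge\|G\|^{q+n+2}$. For $q=2$, the same inequality is necessary and sufficient for removing it altogether. For $q\ge3$, it can be removed when the inequality holds with $n+2$ replaced by an explicit constant larger than $n+1$; the range between the two conditions is left open. The proofs use the rank-one tails of the inverse Wishart law and new convex order inequalities for it.

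**Keywords:** Convex order; Inverse Wishart distribution; Matrix-variate autoregressions; Multivariate stochastic volatility; Regular variation.

## 1. Introduction

Time series models for $q\times q$ variance matrices $\Sigma_t$ are easiest to specify and interpret when they combine: (i) a stationary inverse Wishart margin, conjugate to normal observations; (ii) a matrix parameter $F$ that allows different degrees of persistence in different directions; and (iii) the forecast function of a linear autoregression around the marginal mean $S$,

$$E[\Sigma_t\mid\Sigma_{t-1}]=S+F(\Sigma_{t-1}-S)F'. \tag{1.1}$$

Existing models offer any two of these. Wishart autoregressions (Gourieroux et al., 2009) have (ii) and (iii). The latent variable construction of Pitt and Walker (2005), in the matrix form given by Fox and West (2011, Section 8), has (i) and (iii) with a scalar $F$. The IW-AR(1) process of Fox and West (2011) has (i) and (ii) whenever $V=S-FSF'$ is positive definite. By their Theorem 3.3, its conditional mean is

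$$S+F(\Sigma_{t-1}-S)F'+\frac{\operatorname{tr}(S^{-1}\Sigma_{t-1})-q}{n+q}\,V, \tag{1.2}$$

so that eqn. (1.1) is recovered only as the degree of freedom $n\to\infty$. At fixed $n$, the last term has the same order of growth as $\Sigma_{t-1}$.

We show that, outside an explicit set of matrices $F$, a term of this order is forced by the margin, whatever the dynamics. The obstruction is a lower bound on $|\det F|$, and it is severe when $q$ is large relative to $n$. We also show that (i)–(iii) are compatible on the whole of that set when $q=2$, and on a slightly smaller set in every dimension. To our knowledge, the only cases previously available were those in which $S^{-1/2}FS^{1/2}$ is a multiple of an orthogonal matrix.

Section 2 formulates the problem and Section 3 states the results. Section 4 develops the construction, and Section 5 gives a numerical example. Section 6 discusses related work, Section 7 concludes, and the remaining proofs are in the Appendix.

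We write $\|\cdot\|$ for the spectral norm, $e_1,\dots,e_q$ for the standard basis, and $a\vee b=ab'+ba'$ for vectors $a,b$.

## 2. Linear Autoregressions with Inverse Wishart Margins

### 2.1 Definitions

Fix $q\ge2$, a real $n>0$ and a positive definite $S$. Under $\mathrm{IW}_q(n+2,nS)$, the matrix $\Sigma^{-1}$ is Wishart with $\nu=n+q+1$ degrees of freedom and scale $(nS)^{-1}$, and $E\Sigma=S$. An *IW process* is any strictly stationary sequence with this margin. It need not be Markov.

A real $q\times q$ matrix $F$ is *attainable* if some IW process satisfies eqn. (1.1). It is *attainable at infinity* if some IW process has a version of its conditional mean with

$$E[\Sigma_t\mid\Sigma_{t-1}=\Sigma]=F\Sigma F'+o(\|\Sigma\|)\qquad\text{as }\|\Sigma\|\to\infty. \tag{2.1}$$

The first property implies the second.

### 2.2 Standardization

Both properties concern only the law of the pair $(\Sigma_0,\Sigma_1)$, and any such law with the right margins generates a stationary Markov chain. Congruence by $(nS)^{-1/2}$ changes the margin to $\mu=\mathrm{IW}_q(n+2,I)$, with mean $I/n$, and changes $F$ to

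$$G=S^{-1/2}FS^{1/2}.$$

Since $\mu$ is orthogonally invariant, we may also rotate $\Sigma_0$ and $\Sigma_1$ separately. In proving or disproving attainability we therefore take the margin to be $\mu$ and $G=\operatorname{diag}(\rho_1,\dots,\rho_q)$, where $\rho_1\ge\dots\ge\rho_q\ge0$ are the singular values.

### 2.3 The Determinant Condition

For $m>0$, let

$$\mathcal C(m)=\{F:\ |\det G|\ge\|G\|^{q+m}\}.$$

A nonzero $F$ lies in $\mathcal C(m)$ exactly when the decay rates $r_i=-\log\rho_i$ are finite and satisfy

$$\sum_{i=1}^q(r_i-r_1)\le m\,r_1. \tag{2.2}$$

In particular $r_1\ge0$, and the sets increase with $m$. The constant $m$ bounds the total relative excess of the rates over the slowest one.

## 3. Theoretical Properties

### 3.1 Lower Bound

**Theorem 3.1.** *The matrix $F$ is attainable at infinity if and only if $F\in\mathcal C(n+2)$. In particular, every IW process satisfying eqn. (1.1) has $|\det G|\ge\|G\|^{q+n+2}$.*

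*Proof.* See Appendix A. ∎

Outside $\mathcal C(n+2)$, then, the linear growth of the extra term in eqn. (1.2) cannot be improved. For instance, no singular $F\neq0$ is attainable. For an attainable $F\ne0$, the average decay rate is at most $1+(n+2)/q$ times the slowest.

### 3.2 Exactly Linear Conditional Means

**Theorem 3.2.** *Let*

$$m_n=\tfrac12\Big\{n+1+\sqrt{(n+1)^2+8}\Big\}.$$

*Every $F\in\mathcal C(m_n)$ is attainable by a Markov IW process. For this process, $E[\Sigma_t\mid\Sigma_0]=S+F^t(\Sigma_0-S)F'^t$ for all $t\ge0$.*

*Proof.* See Section 4. The multi-step formula follows from eqn. (1.1) and the Markov property. ∎

Fox and West (2011, Theorem 3.5) obtain this forecast function in the limit $n\to\infty$; here it holds at finite $n$. The constant $m_n$ does not depend on $q$. It solves $m^2=(n+1)m+2$, so that

$$n+1<m_n<n+2,\qquad \frac{n+2}{m_n}=1+\frac1{m_n}-\frac2{m_n^2}\le\frac98 .$$

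The ratio tends to one both as $n\to0$ and as $n\to\infty$.

### 3.3 Special Case of $q=2$

**Theorem 3.3.** *For $q=2$, the matrix $F$ is attainable if and only if $F\in\mathcal C(n+2)$, that is, $\rho_2\ge\rho_1^{\,n+3}$.*

*Proof.* See Appendix C. ∎

### 3.4 Reversibility

**Theorem 3.4.** *Suppose $n>2$. If a time-reversible IW process satisfies eqn. (1.1), then $G$ is a multiple of an orthogonal matrix.*

*Proof.* Standardize the margin to $\mu$, without rotating. For symmetric $B$ and $C$, the covariance of $\operatorname{tr}B\Sigma$ and $\operatorname{tr}C\Sigma$ is a fixed positive multiple of $\operatorname{tr}B\operatorname{tr}C+n\operatorname{tr}BC$ (von Rosen, 1988). Reversibility gives

$$\operatorname{Cov}(\operatorname{tr}\Sigma_0,\operatorname{tr}C\Sigma_1)=\operatorname{Cov}(\operatorname{tr}C\Sigma_0,\operatorname{tr}\Sigma_1).$$

For traceless $C$, eqn. (1.1) turns this into $(n+q)\operatorname{tr}(CGG')=n\operatorname{tr}(CG'G)$. The traceless parts of $GG'$ and $G'G$ are therefore in the ratio $n/(n+q)$. They have the same eigenvalues, so both vanish. ∎

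## 4. Construction via Convex Order

### 4.1 Reduction to a Single Inequality

Let $\mathcal F$ consist of the functions $\phi(\Sigma)=\hat\phi(\Sigma,1)$ on the symmetric matrices, where $\hat\phi(\Sigma,z)$ is positively homogeneous of degree one and smooth away from $(0,0)$. These functions are Lipschitz. The class is closed under invertible affine substitutions and under differentiation along affine vector fields.

Write $\phi'[\cdot]$ and $\phi''[\cdot,\cdot]$ for directional derivatives at $\Sigma$. For a square matrix $B$ and symmetric matrices $A,C$, define

$$D_B\phi=\phi'[B\Sigma+\Sigma B'],\qquad \partial_C\phi=\phi'[C],\qquad Y_A=D_A-\tfrac2n\partial_A .$$

With $\Sigma\sim\mu$ and $X=\Sigma-I/n$, put

$$T_A(\phi)=E[Y_A\phi]=E\,\phi'[AX+XA].$$

Integration by parts (Appendix B) gives a second expression, in terms of $K=\Sigma^{-1}$:

$$nT_A(\phi)=E[Q_A\,\phi],\qquad Q_A=\operatorname{tr}\{A(K^2-2\nu K+n\nu I)\}. \tag{4.1}$$

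Set $J=e_1e_1'$.

**Lemma 4.1.** *Let $m>0$. If $T_{J+I/m}(\phi)\ge0$ for every convex $\phi\in\mathcal F$, then every $F\in\mathcal C(m)$ is attainable by a Markov IW process.*

*Proof.* An independent sequence attains $F=0$, so suppose that eqn. (2.2) holds. For convex $\phi\in\mathcal F$,

$$T_I(\phi)=2E\phi'[X]\ge2\{E\phi(\Sigma)-\phi(I/n)\}\ge0 .$$

By orthogonal invariance, the hypothesis also holds with $e_ie_i'$ in place of $J$. The matrix $R=\operatorname{diag}(r_1,\dots,r_q)$ can be written as

$$R=\sum_i(r_i-r_1)\Big(e_ie_i'+\frac Im\Big)+\Big\{r_1-\frac1m\sum_i(r_i-r_1)\Big\}I,$$

with nonnegative coefficients. Hence $T_R\ge0$ on convex members of $\mathcal F$.

The functions $\phi_s(\Sigma)=\phi(I/n+e^{-sR}Xe^{-sR})$ are convex, belong to $\mathcal F$, and satisfy $d\phi_s/ds=-Y_R\phi_s$. Thus $E\phi_s$ is nonincreasing, and

$$E\phi(I/n+GXG')\le E\phi(\Sigma). \tag{4.2}$$

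This extends to all convex $\phi$. If $\phi$ is a maximum of finitely many affine functions, let $\hat\phi$ be the corresponding maximum of linear forms. Average $\hat\phi\circ L$ against a smooth density on invertible linear maps $L$, supported near the identity. This gives convex members of $\mathcal F$ within $\varepsilon(1+\|\Sigma\|)$ of $\phi$, for any $\varepsilon>0$. Every finite convex function is an increasing limit of such maxima, so monotone convergence completes the extension.

Strassen (1965) proved that if integrable random vectors $\xi,\zeta$ satisfy $E\phi(\xi)\le E\phi(\zeta)$ for all convex $\phi$, then they can be coupled with $E[\zeta\mid\xi]=\xi$. Apply this to eqn. (4.2). Given $\Sigma_0$, draw $\Sigma_1$ from the conditional law of $\zeta$ given $\xi=I/n+G(\Sigma_0-I/n)G'$. This transition preserves $\mu$ and has the required mean. ∎

### 4.2 An Auxiliary Innovations Process

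We verify the hypothesis of Lemma 4.1 using a diffusion that preserves convexity. Fix $c>0$, and write $A=J+cI$ and $D_i=D_{e_ie_1'}$. Define

$$\mathcal G=\tfrac12\sum_{i=1}^qD_i^2+D_{B_0}+\partial_{C_0},\qquad B_0=\tfrac{1-n}2J-\big(\tfrac12+c\big)I,\qquad C_0=J+\tfrac2nA .$$

**Lemma 4.2.** *Let $Z_0=2c\Sigma-\frac2nA$ and $Z_i=e_1\vee\Sigma^{1/2}e_i$ for $1\le i\le q$. For every $\phi\in\mathcal F$,*

$$T_A(\mathcal G\phi)=(n+1)T_J(\phi)+(1-2c^2)T_I(\phi)-E\phi''[Z_0,Z_0]-\frac{2(1+c)}n\sum_{i=1}^qE\phi''[Z_i,Z_i].$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.2.* Take $c=1/m_n$, so that $1-2c^2=(n+1)c$. Lemma 4.2 gives

$$T_A(\mathcal G\phi)\le(n+1)\,T_A(\phi)\qquad\text{for convex }\phi\in\mathcal F. \tag{4.3}$$

Let $W_s$ be a standard Brownian motion in $\mathbb R^q$. With $\Upsilon_0=I$, define, in the Itô sense,

$$d\Upsilon_s=\{dW_s\,e_1'+(B_0+\tfrac12J)\,ds\}\Upsilon_s,\qquad \Psi_s=\Upsilon_s\Big(\int_0^s\Upsilon_u^{-1}C_0(\Upsilon_u^{-1})'\,du\Big)\Upsilon_s' .$$

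The term $\frac12J=\frac12\sum_i(e_ie_1')^2$ is the Stratonovich correction. Hence $\Psi_s+\Upsilon_s\Sigma\Upsilon_s'$ is the diffusion with generator $\mathcal G$ started at $\Sigma$. It is affine in $\Sigma$, so its semigroup

$$P_s\phi(\Sigma)=E\phi(\Psi_s+\Upsilon_s\Sigma\Upsilon_s')$$

preserves convexity.

Both $\Upsilon_s$ and its inverse solve linear stochastic equations. They and $\Psi_s$ therefore have all moments, locally uniformly in $s$. This permits repeated differentiation of $E\hat\phi(z\Psi_s+\Upsilon_s\Sigma\Upsilon_s',z)$ under the expectation, so $P_s$ preserves $\mathcal F$.

Fix a convex $\phi\in\mathcal F$ and let $f(s)=T_A(P_s\phi)$. By eqn. (4.1) and dominated convergence, $s\mapsto T_A(P_s\psi)$ is continuous for every $\psi\in\mathcal F$. Dynkin's formula gives

$$f(s+h)-f(s)=\int_0^hT_A(P_u\mathcal GP_s\phi)\,du .$$

So $f$ is continuous, and by eqn. (4.3) its right derivative is at most $(n+1)f(s)$. It follows that

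$$T_A(\phi)=f(0)\ge e^{-(n+1)s}f(s). \tag{4.4}$$

It remains to show that the right side tends to zero. Let $M(s)=E[\Upsilon_s\Upsilon_s']$. The Lipschitz constant of $P_s\phi$ is $O(\operatorname{tr}M(s))$, and $E\|X\|<\infty$, so $|f(s)|=O(\operatorname{tr}M(s))$. Itô's formula gives

$$\dot M_{11}=(2-n-2c)M_{11},\qquad \dot M_{kk}=M_{11}-(1+2c)M_{kk}\quad(k\ge2).$$

Since $2c>2/(n+2)>1-n/2$, we have $2-n-2c<n+1$. Thus $\operatorname{tr}M(s)=o(e^{(n+1)s})$, and eqn. (4.4) yields $T_A(\phi)\ge0$. Lemma 4.1 now applies. ∎

## 5. Example

The EEG analysis of Fox and West (2011) uses $q=10$, $n=6$ and a diagonal $F$. Our two constants are then $n+2=8$ and $m_6\approx7.27$. Consider

$$F=\operatorname{diag}(0.99,f,\dots,f),\qquad 0\le f\le0.99 .$$

For every $S$ we have $\|G\|\ge0.99$ and $\det G=0.99f^9$. Theorem 3.1 therefore requires $f\ge0.99^{17/9}\approx0.9812$. Even $f=0.98$ forces a departure from eqn. (1.1) of linear order. For diagonal $S$, Theorem 3.2 gives an exactly linear model whenever $f\ge0.982$.

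## 6. Related Models

**Other margins.** Wishart autoregressions (Gourieroux et al., 2009) satisfy eqn. (1.1) for every $F$ with $S-FSF'$ positive definite, including singular $F$. Sampled positive semidefinite Ornstein–Uhlenbeck processes (Pigorsch and Stelzer, 2009) have conditional means of the same form. The restriction in Theorem 3.1 thus comes from the margin, and not from positive definiteness alone.

**Heavy tails.** Janssen and Segers (2014) study how stationarity constrains the extremes of regularly varying Markov chains. Kołodziejek and Szpojankowski (2026) show that a single eigenvalue governs the spectral tail of certain orthogonally invariant matrix perpetuities. Lemma A.1 is an elementary instance of that behavior. Comparing a measure with its linear image is familiar from operator self-decomposability (Urbanik, 1972), where the innovation is additive and independent. Here only a conditional mean is prescribed, and the comparison survives because the tail lies on the extreme rays of the cone.

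**Matrix diffusions.** Inverse Wishart laws arise from matrix diffusions in Rider and Valkó (2016) and Gautié et al. (2021). Comparing laws by propagating convexity along a diffusion is a standard device; see Hobson (1998). The affine form $\Psi+\Upsilon\Sigma\Upsilon'$ in Section 4.2 is that of the IW-AR, and the integration by parts is of the kind developed by Haff (1979). The ingredients specific to our construction are the identities in Lemma 4.2 and eqn. (C.2).

## 7. Final Comments

One case is unresolved. For $q\ge3$, matrices in $\mathcal C(n+2)\setminus\mathcal C(m_n)$ are attainable at infinity, but we have not shown that they are exactly attainable. We conjecture that they are. By Lemma 4.1, it would suffice to prove $T_{J+I/(n+2)}\ge0$ on convex functions.

The exact transitions come from Strassen's theorem and are not in closed form, so model fitting would need further work. Theorem 3.4 limits the search for tractable versions. When $n>2$ and the singular values of $G$ are not all equal, they cannot be reversible, which excludes two-step Gibbs constructions of the Pitt–Walker type.

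## Appendix A: Proof of Theorem 3.1

### A.1 The Tail of the Margin

Let $\Sigma\sim\mu$ have largest eigenvalue $\lambda$, with unit eigenvector $u$ of random sign. Then $u$ is uniform on the sphere and independent of the eigenvalues. Put $\tau=\operatorname{tr}\Sigma-\lambda$ and $\alpha=(n+2)/2>1$.

**Lemma A.1.** *The conditional mean $E[\tau\mid\lambda]$ is bounded. For some $\kappa>0$, as $r\to\infty$,*

$$P(\lambda>r)\sim P(\operatorname{tr}\Sigma>r)\sim\kappa r^{-\alpha}.$$

*For every linear form $h$,*

$$r^{\alpha-1}E(h(\Sigma)-r)_+\longrightarrow\frac{\kappa}{\alpha-1}\,E\,h(uu')_+^{\alpha}. \tag{A.1}$$

*Proof.* The ordered eigenvalues have density proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{-(n+2q+2)/2}e^{-1/(2\lambda_i)}.$$

Up to a constant, this equals

$$\lambda^{-\alpha-1}e^{-1/(2\lambda)}\prod_{j\ge2}(1-\lambda_j/\lambda)_+\;p_*(\lambda_2,\dots,\lambda_q),$$

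where $p_*$ is the eigenvalue density of $\mathrm{IW}_{q-1}(n+4,I)$. That law has a finite mean, and the product increases to one as $\lambda\to\infty$. This gives the tail of $\lambda$ and bounds $E[\tau\mid\lambda]$ for large $\lambda$. For the remaining $\lambda$, use $\tau\le q\lambda$.

By Markov's inequality, $P(\lambda>r/q,\ \tau>\varepsilon r)=O(r^{-\alpha-1})$ for each $\varepsilon>0$. So the trace has the same tail as $\lambda$.

Finally, let $h(\Sigma)=\operatorname{tr}B\Sigma$. The quantities $h(\Sigma)$ and $\lambda h(uu')$ differ by at most $\|B\|\tau$, and both are at most $q\|B\|\lambda$. Hence

$$E(h(\Sigma)-r)_+=E(\lambda h(uu')-r)_++O(r^{-\alpha}).$$

Condition on $u$ and use $E(\lambda-r)_+\sim\kappa r^{1-\alpha}/(\alpha-1)$ to obtain eqn. (A.1). ∎

Below, $\Lambda$ is the measure $|x|^{-(n+q+2)}dx$ on $\mathbb R^q$.

### A.2 Necessity

Assume eqn. (2.1) and $\rho_1>0$. Fix a linear form $h$ and $\varepsilon>0$. For large $\|\Sigma_0\|$,

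$$h(E[\Sigma_1\mid\Sigma_0])\ge h(G\Sigma_0G')-\varepsilon\operatorname{tr}\Sigma_0 .$$

The right side can exceed a large $r$ only when $\|\Sigma_0\|$ is large. Jensen's inequality therefore gives, for all large $r$,

$$E(h(\Sigma_1)-r)_+\ge E\big(h(G\Sigma_0G')-\varepsilon\operatorname{tr}\Sigma_0-r\big)_+ .$$

Apply eqn. (A.1) to both sides and let $\varepsilon\to0$, to get $Eh(Guu'G')_+^\alpha\le Eh(uu')_+^\alpha$. In polar coordinates, this reads

$$\Lambda\{x:h(Gxx'G')>1\}\le\Lambda\{x:h(xx')>1\}.$$

Take $h(xx')=x_1^2-L\sum_{j\ge2}x_j^2$. Substitute $x_j=\xi_j/\sqrt L$ for $j\ge2$, cancel the Jacobian, and let $L\to\infty$. Monotone convergence gives $N(\rho_1,\dots,\rho_q)\le N(1,\dots,1)$, where

$$N(\rho_1,\dots,\rho_q)=\int|x_1|^{-(n+q+2)}\,\mathbf 1\Big\{\sum_{j\ge2}\rho_j^2\xi_j^2<\rho_1^2x_1^2-1\Big\}\,dx_1\,d\xi .$$

Here $0<N(1,\dots,1)<\infty$, since integrating over $\xi$ leaves a function of order $|x_1|^{-n-3}$ on $|x_1|>1$. If $\rho_q=0$, then $N(\rho_1,\dots,\rho_q)=\infty$, a contradiction. Otherwise, rescaling each coordinate gives

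$$1\ge\frac{N(\rho_1,\dots,\rho_q)}{N(1,\dots,1)}=\frac{\rho_1^{\,n+q+2}}{\rho_1\cdots\rho_q}.\qquad∎$$

### A.3 Sufficiency

The case $G=0$ is immediate, so let $G$ be invertible with $|\det G|\ge\|G\|^{n+q+2}$. Let $\Lambda_1$ be the normalized restriction of $\Lambda$ to $|x|>1$, so that $\Lambda_1(|x|^2>r)=r^{-\alpha}$ for $r\ge1$. Define increasing functions $a$ and $b$ by

$$a(r)=P(\operatorname{tr}\Sigma>r)^{-1/\alpha},\qquad P(\lambda>b(r))=r^{-\alpha}.$$

By Lemma A.1, $a(r)\sim\kappa^{-1/\alpha}r$ and $b(r)\sim\kappa^{1/\alpha}r$. Generate $\Sigma_1$ from $\Sigma_0\sim\mu$ as follows.

**Step 1.** Choose a unit eigenvector $v$ of $\Sigma_0$ with probability proportional to its eigenvalue, and give it a random sign. Then $E[vv'\mid\Sigma_0]=\Sigma_0/\operatorname{tr}\Sigma_0$. By invariance, $v$ is uniform and independent of $\operatorname{tr}\Sigma_0$. Hence $x_0=a(\operatorname{tr}\Sigma_0)^{1/2}v$ has law $\Lambda_1$.

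**Step 2.** If $|Gx_0|>1$, set $x_1=Gx_0$. The resulting subprobability law has density

$$|\det G|^{-1}\big(|x|/|G^{-1}x|\big)^{n+q+2}\le1$$

relative to $\Lambda_1$. If $|Gx_0|\le1$, draw $x_1$ from the normalized remainder of $\Lambda_1$. Then $x_1\sim\Lambda_1$.

**Step 3.** Draw $\Sigma_1$ from $\mu$ conditioned on $\lambda=b(|x_1|^2)$ and $u=x_1/|x_1|$. Then $\Sigma_1\sim\mu$.

When $\operatorname{tr}\Sigma_0$ is large, $x_1=Gx_0$ for every choice of $v$. Since $E[\tau\mid\lambda]$ is bounded, we have, uniformly in $v$,

$$E[\Sigma_1\mid\Sigma_0,v]=b\big(a(\operatorname{tr}\Sigma_0)|Gv|^2\big)\frac{Gvv'G'}{|Gv|^2}+O(1)=(\operatorname{tr}\Sigma_0)\,Gvv'G'+o(\operatorname{tr}\Sigma_0).$$

Averaging over $v$ proves eqn. (2.1). ∎

## Appendix B: Derivation of the Generator Identity

### B.1 Integration by Parts

The density of $\mu$ is proportional to $|\Sigma|^{-(\nu+q+1)/2}e^{-\operatorname{tr}K/2}$. Its product with any polynomial in $K$ extends smoothly by zero outside the cone. By Hölder's inequality, $E[(1+\|\Sigma\|)\|K\|^j]<\infty$ for every $j$.

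We may therefore integrate by parts along affine vector fields without boundary terms. For $\psi\in\mathcal F$ and a polynomial $h$ in $K$, we obtain $E[hD_B\psi]=E[\psi D_B^*h]$ and $E[h\partial_C\psi]=E[\psi\partial_C^*h]$, where

$$\begin{aligned}D_B^*h&=-D_Bh+(\nu\operatorname{tr}B-\operatorname{tr}BK)h,\\ \partial_C^*h&=-\partial_Ch+\tfrac12\{(\nu+q+1)\operatorname{tr}CK-\operatorname{tr}CK^2\}h.\end{aligned} \tag{B.1}$$

Taking $h=1$ proves eqn. (4.1). It also shows that

$$E[D_B\psi]=E[D_{B'}\psi]. \tag{B.2}$$

Now define

$$\mathcal G_0=\tfrac12\sum_iD_i^2+\partial_J-\tfrac{n+1}2D_J-\tfrac12D_I .$$

From $D_BK=-KB-B'K$ we get $D_iK_{1i}=-K_{ii}-\delta_{i1}K_{11}$. Hence

$$\sum_i(D_i^*)^21=(K^2)_{11}-(2\nu+1)K_{11}-\operatorname{tr}K+\nu^2 .$$

The other three terms of $2\mathcal G_0^*1$ are

$$(\nu+q+1)K_{11}-(K^2)_{11},\qquad (n+1)(K_{11}-\nu),\qquad \operatorname{tr}K-\nu q .$$

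Since $\nu=n+q+1$, the four expressions sum to zero. Thus

$$E[\mathcal G_0\psi]=0\qquad\text{for all }\psi\in\mathcal F. \tag{B.3}$$

### B.2 Proof of Lemma 4.2

The operator $\mathcal G$ preserves affine functions, on which $T_A$, $T_J$ and $T_I$ vanish. Subtracting a linear function from $\phi$, we may therefore assume that $E[\partial_C\phi]=0$ for all $C$. Then $T_J(\phi)=E[D_J\phi]$ and $T_I(\phi)=E[D_I\phi]$. Write $\equiv$ for equality of operators up to a term $\partial_C$.

The chain rule gives the commutators

$$[D_{B_1},D_{B_2}]=D_{B_2B_1-B_1B_2},\qquad[\partial_C,D_B]=\partial_{BC+CB'}.$$

In particular, $[D_A,D_i]=(1-\delta_{i1})D_i$ and $[\partial_A,D_i]=(1+c)\partial_{e_1\vee e_i}$. Therefore

$$[Y_A,\mathcal G_0]\equiv\sum_{i\ge2}D_i^2-\frac{2(1+c)}n\sum_{i=1}^qD_i\partial_{e_1\vee e_i}.$$

By eqn. (B.3) with $\psi=Y_A\phi$, we have $T_A(\mathcal G_0\phi)=E\big[[Y_A,\mathcal G_0]\phi\big]$. We evaluate the two sums in turn. Eqn. (B.3) with $\psi=\phi$ gives

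$$\sum_{i\ge2}E[D_i^2\phi]=(n+1)T_J(\phi)+T_I(\phi)-E[D_J^2\phi].$$

Eqn. (B.2) gives

$$\sum_iE[D_i\partial_{e_1\vee e_i}\phi]=\sum_iE\phi''[e_1\vee\Sigma e_i,\ e_1\vee e_i]=\sum_iE\phi''[Z_i,Z_i].$$

Together, these yield

$$T_A(\mathcal G_0\phi)=(n+1)T_J(\phi)+T_I(\phi)-E[D_J^2\phi]-\frac{2(1+c)}n\sum_{i=1}^qE\phi''[Z_i,Z_i]. \tag{B.4}$$

Next let $U=cD_I-\frac2n\partial_A$, so that $U\phi=\phi'[Z_0]$. Then $Y_A=D_J+U$ and $\mathcal G-\mathcal G_0=D_J-U$. Since $[U,D_J]\equiv0$,

$$Y_A(\mathcal G-\mathcal G_0)\equiv D_J^2-U^2 .$$

Also $U^2\phi=\phi''[Z_0,Z_0]+2cU\phi$ and $E[U\phi]=cT_I(\phi)$. Hence

$$T_A((\mathcal G-\mathcal G_0)\phi)=E[D_J^2\phi]-E\phi''[Z_0,Z_0]-2c^2T_I(\phi).$$

Adding this to eqn. (B.4) proves the lemma. ∎

## Appendix C: Proof of Theorem 3.3

Necessity follows from Theorem 3.1. For sufficiency, note that $\nu=n+3$ and that $A=\operatorname{diag}(\nu,1)$ is a positive multiple of $J+I/(n+2)$. By Lemma 4.1 and eqn. (4.1), it suffices to prove $E[Q_A\phi]\ge0$ for convex $\phi\in\mathcal F$.

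### C.1 Separation of Scale and Shape

For $r>0$ and $y$ in the unit disc, put $\Delta=1-|y|^2$ and write

$$K=r\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix},\qquad \Sigma=\frac{\Theta(y)}{r\Delta},\qquad\Theta(y)=\begin{pmatrix}1-y_1&-y_2\\-y_2&1+y_1\end{pmatrix}.$$

The density of $(r,y)$ is proportional to $r^{n+2}e^{-r}\Delta^{n/2}$, and

$$Q_A=r^2\gamma-2\nu r\{n+4+(n+2)y_1\}+n\nu(n+4),\qquad\gamma=\nu|y+e_1|^2+|y-e_1|^2 .$$

For $z>0$, the perspective function $g(y,z)=z\phi(\Theta(y)/z)=\hat\phi(\Theta(y),z)$ is convex. Its first and second derivatives are bounded, because $\operatorname{tr}\Theta=2$. We have $\phi(\Sigma)=g(y,r\Delta)/(r\Delta)$.

Let $E_r$ denote expectation under the gamma density proportional to $r^{n+1}e^{-r}$. Evaluating $g$ and its derivatives at $(y,r\Delta)$, set

$$f_0(y)=E_r[g],\qquad f_1(y)=E_r[rg_z],\qquad f_2(y)=E_r[r^2g_{zz}].$$

Integration by parts in $r$ gives

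$$E_r[rg]=(n+2)f_0+\Delta f_1,\qquad E_r[r^2g]=\nu(n+2)f_0+2\nu\Delta f_1+\Delta^2f_2 .$$

It follows that $E[Q_A\phi]$ is a positive multiple of

$$\mathcal I=\int_{|y|<1}\Delta^{n/2-1}E_r[gQ_A]\,dy=\int_{|y|<1}\big(w_0f_0+2w_1f_1+\Delta^{n/2+1}\gamma f_2\big)\,dy, \tag{C.1}$$

where

$$w_0=\nu(n+4)\Delta^{n/2-1}\{(n+2)|y|^2-2\},\qquad w_1=\nu\Delta^{n/2}\{(n+4)|y|^2+(n+2)y_1\}.$$

### C.2 A Sum of Nonnegative Terms

For $v\in\mathbb R^2$ and $s\in\mathbb R$, define

$$H(v,s)=v'(\nabla^2f_0+2f_1I)v+2s\,v'\nabla f_1+s^2f_2 .$$

By the chain rule, $H(v,s)$ is the $E_r$-average of the second derivative of $g$ in the direction $(v,\ r(s-2y'v))$. It is therefore nonnegative. With $y_\perp=(-y_2,y_1)'$, we claim that

$$\mathcal I=\int_{|y|<1}\Delta^{n/2}\Big\{\nu\Delta\sum_{i=1}^2H(e_i,\,y_i+\delta_{i1})+2\nu H(y_\perp,0)+\Delta|y-e_1|^2H(0,1)\Big\}\,dy. \tag{C.2}$$

To verify this, put

$$\Omega=\nu\Delta^{n/2}(\Delta I+2y_\perp y_\perp'),\qquad\beta=\nu\Delta^{n/2+1}(y+e_1).$$

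The integrand in eqn. (C.2) equals

$$\operatorname{tr}(\Omega\nabla^2f_0)+2f_1\operatorname{tr}\Omega+2\beta'\nabla f_1+\Delta^{n/2+1}\gamma f_2 .$$

Direct differentiation gives

$$\operatorname{div}\Omega=-\nu(n+4)\Delta^{n/2}y,\qquad\operatorname{div}\operatorname{div}\Omega=w_0,\qquad\operatorname{tr}\Omega-\operatorname{div}\beta=w_1 .$$

Since $n>0$, the fields $\Omega$, $\operatorname{div}\Omega$ and $\beta$ vanish on the unit circle, while $f_0$, $\nabla f_0$ and $f_1$ are bounded. Integration by parts therefore turns the right side of eqn. (C.2) into eqn. (C.1). Hence $\mathcal I\ge0$. ∎
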